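# Explaining Shortest Paths on a Directed Exponential Grid Takes $n^{5/3+o(1)}$ Affine Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data-driven explainable optimization, a solution is justified by pointing to similar solutions of similar past instances. Aigner et al. (2025) proposed to compare instances by a few selected features. They found that a few edge costs and regional cost sums work well for shortest paths on traffic data. We determine how far this approach can go in a model with independent costs: a directed $n\times n$ grid in which each junction costs a constant minus an exponential random variable. Up to logarithmic factors, $L$ affine features of the costs explain at most $L^{3/5}+n^{2/3}$ of the $2n+1$ junctions of the optimal path. This remains true if the cost sums over all cells of a partition without singleton cells are supplied for free. Individual costs attain the bound for $n^{10/9}\le L\le n^{5/3}$. Hence, with enough historic data, $n^{5/3+o(1)}$ affine features are necessary and sufficient to explain a constant fraction of the path. For a fixed neighborhood size and polynomially many candidate features, necessity holds for data sets of every size.

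## 1 Introduction

### 1.1 Motivation

A planner can defend a decision by showing that much the same was done in comparable situations. Aigner et al. (2024) turned this idea into an optimization framework. Such a defense is only easy to follow if situations are compared by few quantities. Aigner et al. (2025) therefore introduced the feature selection problem for explainable optimization (FSP-EO). It asks for at most $L$ instance features under which neighboring instances have similar solutions.

That paper proves NP-hardness and gives mixed-integer models and a local search heuristic. Its experiments concern shortest paths in Chicago. They use *edge features*, which are single costs, and *grid features*, which add up the costs in a region. Few features turn out to work well, and the authors suggest better regions and affine combinations of features as improvements.

We ask what these improvements can achieve with unlimited computing time and data. We answer this for one natural random network, the directed grid with independent exponential weights. A path in it has $2n+1$ junctions, and an instance has $(n+1)^2$ random costs.

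*Our contributions* for this model are the following. Bounds are stated up to powers of $\log n$.

- We prove that $L$ affine features explain at most $L^{3/5}+n^{2/3}$ junctions of the optimal path, in the sense of Definition 2.
- We show that the bound persists when all grid features of a partition without singleton cells are added. Even about $n^2/2$ sums over disjoint pairs of junctions explain a vanishing fraction of the path.
- We construct edge selections that attain the bound for $n^{10/9}\le L\le n^{5/3}$. In this range, affine combinations gain at most a polylogarithmic factor. With $n^{5/3}$ edge features, almost the whole path is explained.
- We show that, with polynomially fewer features, every selection has almost the largest possible FSP-EO objective value. This holds with high probability for any number of data points, given a fixed neighborhood size and polynomially many candidates.

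*Outline:* Section 2 describes the model and identifies the large-data limit of the FSP-EO objective. Section 3 proves the main bound. Section 4 gives matching selections and treats finite data sets. Section 5 discusses limitations and open questions.

### 1.2 Related Literature

The hardness result of Aigner et al. (2025) concerns finding the best selection and leaves open how good that selection is. Ye et al. (2026) study low-dimensional representations of cost vectors that suffice to recover optimal decisions. We allow the explanation to miss most of the path, and we measure it on average.

Our model is known in probability as exponential last passage percolation. Its optimal value fluctuates on the scale $n^{1/3}$ (Johansson 2000, Ledoux and Rider 2010). Basu et al. (2022) and Balázs et al. (2023) show that optimal paths with nearby endpoints merge, and they deduce by averaging that a given central site is used with probability $O(n^{-2/3})$. We use their results and their averaging argument. The quantity $n^{5/3}$ is the familiar area of the strip in which the optimal path runs.

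The closest results concern *chaos*. Chatterjee (2014) showed that a small variance of the optimal value forces the optimizer to change almost completely under slight noise. Ganguly and Hammond (2024) and Ahlberg et al. (2024) quantify this for last passage percolation, and Ahlberg et al. (2026) study the noise sensitivity of the optimal value. Galicza and Pete (2024) ask what a small set of coordinates reveals about a function. Himwich and Parekh (2024) show that the scaling limit of last passage percolation is a black noise, which expresses a related insensitivity to linear statistics.

We take from Chatterjee the principle that variance controls overlap. The chaos results above perturb the weights independently. Conditioning on sums or on arbitrary affine features destroys this independence, and we are not aware of earlier overlap bounds for optimal paths in that setting. Our approach is to show that near ties occur all along the optimal path, and that features cannot predict where. It also uses the curvature argument of Newman (1995), a local modification in the spirit of van den Berg and Kesten (1993), and a reweighting lemma of Cohen et al. (2015).

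## 2 Problem Setting

### 2.1 Feature Selection in Explainable Optimization

We are given $N$ historic instances with solutions $x^1,\dots,x^N$, and a list of candidate features. For a nonempty selection $S$, let $\mathcal N_k(i,S)$ contain the $k$ other instances closest to instance $i$ in the 1-norm of the selected features. The FSP-EO minimizes
$$D(S)=\sum_{i=1}^N\ \sum_{j\in\mathcal N_k(i,S)}\|x^i-x^j\|_1$$
subject to $|S|\le L$. Aigner et al. (2025) distinguish optimistic and pessimistic tie-breaking. In our model ties have probability zero, so all results apply to both.

### 2.2 Shortest Paths on a Random Grid

Let $V=\{0,\dots,n\}^2$. We call its elements *sites*. A feasible path leads from $(0,0)$ to $(n,n)$ by steps to the right or upwards, and so visits $\ell=2n+1$ sites. Each site $v$ represents a junction, modeled as an edge of cost $c_0-\omega_v$. The *weights* $\omega_v$ are independent and exponentially distributed with mean 1. The streets between junctions all have the same fixed cost, and the constant $c_0$ does not affect the optimal path.

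The shortest path $\gamma$ is thus the path of largest weight. It is almost surely unique. Its incidence vector $x\in\{0,1\}^V$ serves as the solution feature vector, and $F(\omega)$ denotes its weight. Historic data points are independent copies of $(\omega,x)$.

**Definition 1 (Features).** An *affine feature* is a nonconstant affine function of $\omega$. An *edge feature* is a single weight $\omega_v$. A partition of $V$ is *admissible* if every cell has at least two sites. Its *grid features* are the sums $\sum_{v\in R}\omega_v$ over its cells $R$.

Cells may have any shape and need not be connected. Throughout, $n$ is sufficiently large, and $c,C$ are positive absolute constants that may change from line to line. We write $a\lesssim b$ for $a\le(\log n)^Cb$, and $\|\cdot\|$ for the Euclidean norm.

### 2.3 Explained Overlap

**Definition 2 (Explained overlap).** For a vector $Y$ of features, let $\mu(Y)=\mathbb E[x\mid Y]$ and
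$$Q(Y)=\mathbb E\|\mu(Y)\|^2 .$$

This is the expected number of sites shared by the optimal paths of two instances drawn independently given the same feature values. Adding features cannot decrease $Q$, and
$$\ell-Q(Y)=\min_f\ \mathbb E\|x-f(Y)\|^2, \tag{1}$$
where $f$ ranges over measurable maps into $[0,1]^V$. The standard nearest neighbor argument of Stone (1977) links $Q$ to the FSP-EO.

**Lemma 1.** *Fix $n$, $k$ and a nonempty selection $S$ of affine features with feature vector $Y$. Then $D(S)/(kN)\to2(\ell-Q(Y))$ in probability as $N\to\infty$.*

*Proof.* Cover the unit sphere of the feature space by $\kappa$ sets of diameter less than 1. If the directions of $y$ and $z$ lie in the same set and $\|y\|_1\le\|z\|_1$, then $\|z-y\|_1<\|z\|_1$. Hence each data point is a neighbor of at most $\kappa k$ others. Replacing one data point therefore changes $D(S)$ by a bounded amount, and the Efron–Stein inequality gives $\operatorname{Var}D(S)=O(N)$.

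We have $\|x^i-x^j\|_1=2\ell-2\langle x^i,x^j\rangle$. Given all feature vectors, the paths are independent with means $\mu(Y^i)$. It remains to show that
$$\mathbb E\sum_{j\in\mathcal N_k(1,S)}\|\mu(Y^j)-\mu(Y^1)\|\to0 .$$
Neighbor distances tend to zero, so this holds with any bounded continuous $\mu'$ in place of $\mu$. By exchangeability and the degree bound, the replacement causes an error of at most $(\kappa+1)k\,\mathbb E\|\mu(Y)-\mu'(Y)\|$. This can be made arbitrarily small. ∎

**Example 1.** Let $n=1$. There are two paths, through $v=(1,0)$ and $v'=(0,1)$. Given $\omega_v$, the first is optimal with probability $1-e^{-\omega_v}$, which is uniform on $[0,1]$. Using symmetry for the sum, we obtain the following values.

| Feature | $Q$ | Limit of $D(S)/(kN)$ |
|---|---|---|
| grid feature $\omega_v+\omega_{v'}$ | $5/2$ | $1$ |
| edge feature $\omega_v$ | $8/3$ | $2/3$ |
| affine feature $\omega_v-\omega_{v'}$ | $3$ | $0$ |

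Here one affine feature with a negative coefficient explains everything. We next bound what such features can do on large grids.

## 3 Theory on the Number of Features Needed

**Theorem 1.** *In the model of Section 2.2, let $Y$ consist of all grid features of an admissible partition and $L\ge0$ further affine features. Then*
$$Q(Y)\lesssim L^{3/5}+n^{2/3},$$
*uniformly over the partition and the features.*

The first term counts the sites of $\gamma$ near places on which the $L$ features concentrate. The second comes from the variance of $F$. We prepare the proof in three steps.

### 3.1 Location of the Optimal Path

We extend the weights to $\mathbb Z^2$. A site $v$ has *level* $v_1+v_2$ and *offset* $v_1-v_2$. For $u\le w$, the *geodesic* from $u$ to $w$ is the up-right path of largest weight. We write $T(u,w)$ for this weight, omitting the last site so that weights add under concatenation. A path with $t$ steps, of which $\theta t$ go to the right, has *direction* $\theta$. A *stretch* is a contiguous subpath, and its weight also omits the last site. Set
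$$f(\theta)=1+2\sqrt{\theta(1-\theta)},\qquad r=\lceil\log^2n\rceil .$$
We use two known results.

**Fact A** (Johansson 2000; Ledoux and Rider 2010, Theorem 2). *If paths from $u$ to $w$ have $t\ge1$ steps and direction $\theta\in[0.005,0.995]$, then $\mathbb P(|T(u,w)-tf(\theta)|\ge zt^{1/3})\le Ce^{-cz}$ for all $z\ge0$.*

In particular,
$$\mathbb P(|F-4n|\ge zn^{1/3})\le Ce^{-cz},\qquad \mathbb E(F-4n)^2\le Cn^{2/3}. \tag{2}$$

**Fact B** (a special case of Balázs et al. 2023, Proposition 1.6, which extends Basu et al. 2022). *Let $t$ be even, and let $t$ and $q<t^{0.01}$ be sufficiently large. Consider all geodesics from level $0$ to level $3t$ whose endpoints have absolute offset at most $q^{1/32}t^{2/3}$. With probability at least $1-C\exp(-cq^{1/128})$, they use at most $q$ sites of level $t$ in total.*

We always take $q=\lceil\log^{256}n\rceil$ and $t\ge\sqrt n/3$. The failure probability is then below $n^{-10}$.

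**Lemma 2.** *With probability at least $1-n^{-10}$, the following holds for every geodesic in $V$ with direction $\theta_0\in[0.45,0.55]$. Each of its stretches with $t\ge r$ steps has weight in $[1.9t,2.1t]$ and direction within $C\sqrt{\log n}\,t^{-1/3}$ of $\theta_0$.*

*Proof.* By a union bound, we may assume that the deviations in Fact A are at most $C(\log n)t^{1/3}$ for all pairs in $\{0,\dots,2n\}^2$ to which it applies. Let $\Lambda$ be a larger constant multiple of $\log n$. Consider $u\le w$ in $V$ with $t'$ steps and any direction $\theta'$. We claim that for all $\theta\in[0.4,0.6]$,
$$T(u,w)\le t'\big[f(\theta)+f'(\theta)(\theta'-\theta)-(\theta'-\theta)^2\big]+\Lambda t'^{1/3}. \tag{3}$$
For $\theta'\in[0.005,0.995]$, this follows from $f''\le-4$. Otherwise, enlarge the short side of the rectangle spanned by $u$ and $w$ to $\lceil t'/100\rceil$. This gives $T(u,w)\le1.3t'+\Lambda t'^{1/3}$, while the bracket is at least $1+\sqrt{2/3}-0.36>1.3$.

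Now take a geodesic with $t$ steps and direction $\theta\in[0.4,0.6]$. Split it into at most three stretches with $t_i$ steps and directions $\theta_i$. When we sum (3) over the stretches, the linear terms cancel. The total weight is at least $tf(\theta)-\Lambda t^{1/3}$, so
$$\sum_it_i(\theta_i-\theta)^2\le4\Lambda t^{1/3}.$$
A stretch with at least $t/2$ steps thus has direction within $\sqrt{8\Lambda}\,t^{-1/3}$ of $\theta$.

Any stretch with $t\ge r$ steps lies in a nested chain of stretches with $t,2t,4t,\dots$ steps, ending with the whole geodesic. Going down this chain, the direction changes by at most $C\sqrt\Lambda\,t^{-1/3}=o(1)$ in total. By induction it stays in $[0.4,0.6]$, so each step is justified. The weight bound follows from $f(0.4)>1.97$, $f\le2$ and $\Lambda t^{1/3}=o(t)$. ∎

On this event, the site of $\gamma$ on any level $s\ge r$ has absolute offset at most $C\sqrt{\log n}\,s^{2/3}$.

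**Lemma 3.** *Every fixed set $B\subseteq V$ satisfies $\mathbb E|\gamma\cap B|\lesssim|B|^{3/5}+\sqrt n$.*

*Proof.* Let $v$ have level $s\in[\sqrt n,n]$. Put $t=2\lfloor s/4\rfloor$ and $W=C\sqrt{\log n}\,s^{2/3}$. Let $G_v$ be the event that $v$ lies on a geodesic from level $s-t$ to level $s+2t$ whose endpoints have offsets within $2W$ of the offset of $v$. By Lemma 2, $\mathbb P(v\in\gamma)\le\mathbb P(G_v)+n^{-10}$.

By translation invariance, $\mathbb P(G_{v'})$ is the same for all $v'\in\mathbb Z^2$ of level $s$. Consider the $2\lfloor W\rfloor+1$ such sites with offset within $2W$ of that of $v$. As $4W\le q^{1/32}t^{2/3}$, a translate of Fact B shows that at most $q+1$ of their events occur in expectation. Hence $\mathbb P(v\in\gamma)\lesssim s^{-2/3}$. By symmetry, the same bound holds on level $2n-s$.

Let $s_0=\max(|B|^{3/5},\sqrt n)$. At most $2s_0+2$ sites of $\gamma$ lie within $s_0$ levels of an endpoint. The other sites of $B$ contribute $\lesssim|B|s_0^{-2/3}\le s_0$. ∎

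### 3.2 Near Ties Along the Optimal Path

Splitting cells only adds information. From now on, we may thus assume that every cell has two or three sites.

A *corner* of a path consists of consecutive sites $u,v,w$ with $w=u+(1,1)$. We call $v$ its *middle site*. Replacing $v$ by $v'=u+w-v$ gives another path. The corner has the *square* $\{u,v,v',w\}$ and the *gap* $\omega_v-\omega_{v'}$.

**Lemma 4.** *There is an absolute constant $\eta\in(0,0.05)$ such that, for $\sigma=\eta/\sqrt{40\log n}$, the following holds with probability $1-O(n^{-10})$. Every stretch of $\gamma$ with $r$ steps has a corner with gap at most $\sigma$ such that all weights in the cell of its middle site are at least $3\eta$.*

*Proof.* *There are many corners.* At most $2(n+1)^2e^{0.06r}$ paths in $V$ have $r$ steps and fewer than $r/100$ corners. Each has weight at least $1.5r$ with probability at most $e^{-0.09r}$. By Lemma 2, we may therefore assume that every $r$-step stretch of $\gamma$ has at least $r/100$ corners and weight at most $2.1r$.

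On every $r$-step path with at least $r/100$ corners, we *mark* $m=\lceil r/300\rceil$ corners by taking every third one. Their squares are disjoint. A marked corner with middle site $v$ is *eligible* if $\omega_v\le3000$ and all weights in its square and in the cell of $v$ are at least $3\eta$.

*Many corners are eligible.* On a stretch of $\gamma$, the first condition fails for at most $2.1r/3000\le m/4$ marked corners. The second condition involves at most $6m$ sites, each of which affects at most four marked corners. For a fixed path, at least $m/16$ of these sites have weight below $3\eta$ with probability at most $2^{6m}(3\eta)^{m/16}$. We choose $\eta$ so that this is at most $4^{-r}$. A union bound over at most $(n+1)^22^r$ paths lets us assume that every $r$-step stretch of $\gamma$ has at least $m/2$ eligible corners.

*Some eligible corner has a small gap.* Fix a feasible path $\pi$, one of its $r$-step stretches, and a set $J$ of marked corners of this stretch. Let $H_0$ be the event that $\pi$ is the unique optimal path and that $J$ is the set of eligible corners. Let $H_i$ require in addition that the first $i$ corners of $J$ have gaps above $\sigma$.

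Let $\omega\in H_i$, and let the next corner $u,v,w$ of $J$ have gap $\delta$. Add the same amount $s\in[0,\delta)$ to the weights of $u$, $v'$ and $w$. We check that the result is still in $H_i$.

- The path $\pi$ gains $2s$. Only paths through all of $u,v',w$ gain more, and each of these remains worse than its variant through $v$. Thus $\pi$ stays uniquely optimal.
- The three weights were already at least $3\eta$, and none belongs to a marked middle site. Thus eligibility is unchanged.
- The other marked squares are untouched.

Consequently, $H_i$ meets each line in direction $e_u+e_{v'}+e_w$ either not at all or in an interval of gaps with endpoints $0$ and $\delta^*\le3000$. On this interval, the density of $\omega$ is proportional to $e^{3\delta}$. Gaps of at most $\sigma$ therefore carry at least a fraction $c\sigma$ of its mass, and $\mathbb P(H_{i+1})\le(1-c\sigma)\mathbb P(H_i)$.

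For a fixed starting level of the stretch, the events $H_0$ for different pairs $(\pi,J)$ are disjoint. We sum over the pairs with $|J|\ge m/2$ and over all starting levels. The total failure probability is at most $2n(1-c\sigma)^{m/2}\le\exp(-c\log^{3/2}n)$. ∎

### 3.3 Near Ties Cannot Be Predicted

The next lemma holds for every linear optimization problem with a finite feasible set. In our application, $\mathcal K$ consists of weight changes that no feature detects.

**Lemma 5.** *Let $\mathcal X\subset\mathbb R^p$ be finite and $F(\omega)=\max_{x\in\mathcal X}\langle\omega,x\rangle$. Let $\omega=b+\sigma h$, where $b$ is fixed and $h$ is a standard Gaussian vector in a subspace $\mathcal K$ with orthogonal projection $\Pi$. Let $\mathcal D$ be a finite family of vectors such that*
$$\|\Pi d\|\ge\tfrac16\ \text{ for all }d\in\mathcal D,\qquad\sum_{d\in\mathcal D}\langle z,d\rangle^2\le4\|z\|^2\ \text{ for all }z .$$
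*Let $E_d$ be the event that an optimal solution differs by $\pm d$ from a feasible solution of value at least $F(\omega)-\sigma$. Then*
$$\sum_{d\in\mathcal D}\mathbb P(E_d)^2\le C\sigma^{-2}\operatorname{Var}F(\omega).$$

*Proof.* Put $u_d=\Pi d/\|\Pi d\|$ and
$$\Delta_d=F(\omega+12\sigma u_d)+F(\omega-12\sigma u_d)-2F(\omega).$$
By convexity, $\Delta_d\ge0$. On $E_d$, suppose that $x$ is optimal and $x+d$ is the second solution; the other sign is symmetric. Evaluating the first maximum at $x+d$ and the second at $x$ gives
$$\Delta_d\ge\langle\omega,d\rangle+12\sigma\|\Pi d\|\ge\sigma .$$
The formula for a shifted Gaussian density now yields
$$\sigma\,\mathbb P(E_d)\le\mathbb E\Delta_d=2\,\mathbb E[F(\omega)\chi_d],\qquad\chi_d=e^{-72}\cosh(12\langle h,u_d\rangle)-1 .$$
The variables $\chi_d$ are centered, and
$$0\le\mathbb E[\chi_d\chi_{d'}]=\cosh(144\langle u_d,u_{d'}\rangle)-1\le C\langle u_d,u_{d'}\rangle^2 .$$
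Since $u_d\in\mathcal K$, we have $\sum_{d'}\langle u_d,u_{d'}\rangle^2\le36\sum_{d'}\langle u_d,d'\rangle^2\le144$. The covariance matrix of the $\chi_d$ thus has bounded row sums, and hence bounded operator norm. This implies $\sum_d(\mathbb E[F\chi_d])^2\le C\operatorname{Var}F$. ∎

To apply the lemma, we need a Gaussian component in the exponential weights. One exists up to a negligible error.

**Lemma 6.** *For $\eta,\sigma$ as in Lemma 4, there are random variables $a\in\mathbb R$ and $\xi\in\{0,1\}$, and a standard normal $g$ independent of $(a,\xi)$, with the following properties. The variable $\tilde\omega=a+\sigma\xi g$ has a density and a bounded fourth moment. Its law is within $n^{-20}$ of the exponential law in total variation. Moreover,*
$$\mathbb P(\xi=1)\ge0.9,\qquad\mathbb P(\xi=0,\ \tilde\omega\ge3\eta)\le n^{-20}.$$

*Proof.* Let $\Phi$ be the standard normal distribution function and $\varphi_\sigma$ the density of $\sigma g$. Completing the square gives
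$$f_1(t):=\int_\eta^\infty e^{-a-\sigma^2/2}\varphi_\sigma(t-a)\,da=e^{-t}\,\Phi\Big(\frac{t-\eta-\sigma^2}{\sigma}\Big).$$
This function has total mass $e^{-\eta-\sigma^2/2}$. Its mass on $t<0$ is some $\zeta\le\Phi(-\eta/\sigma)\le n^{-20}$. On $t\ge0$, let $f_0(t)=e^{-t}-f_1(t)\ge0$.

With probability $e^{-\eta-\sigma^2/2}/(1+\zeta)\ge0.9$, set $\xi=1$ and let $a-\eta$ be exponential. Otherwise, set $\xi=0$ and draw $a$ with density proportional to $f_0$. Then $\tilde\omega$ has density $(f_0+f_1)/(1+\zeta)$, which equals $e^{-t}/(1+\zeta)$ on $t\ge0$. Finally, $f_0(t)\le e^{-t}\Phi(-\eta/\sigma)$ for $t\ge3\eta$. ∎

### 3.4 Proof of Theorem 1

Since $Q\le\ell$, we may assume $L\le n^2$. Up to additive constants, the $L$ features are $A\omega$ for a matrix $A$.

*Changing the weights.* Take independent copies $(a_v,\xi_v,g_v)_{v\in V}$ from Lemma 6. Couple them with $\omega$ so that $\tilde\omega=\omega$ on $V$ with probability $1-O(n^{-18})$. By (1), replacing $\omega$ with $\tilde\omega$ changes $Q$ by at most 1. As $\mathbb EF(\tilde\omega)^4\le Cn^8$, the Cauchy–Schwarz inequality and (2) give
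$$\operatorname{Var}F(\tilde\omega)\le Cn^{2/3}. \tag{4}$$
For the rest of the proof, $x$ and $Y$ refer to $\tilde\omega$. A cell is *active* if $\xi_v=1$ for all its sites. Cells are active independently, each with probability at least $1/2$.

*Directions that no feature detects.* For each cell $R$, let $\tau_R$ be a unit vector supported on $R$ with entries $(1,-1)/\sqrt2$ or $(1,2,-3)/\sqrt{14}$. These vectors are orthonormal, and adding them to the weights changes no grid feature. Set
$$\mathcal U=\operatorname{span}\{\tau_R:R\text{ active}\},\qquad\mathcal K=\mathcal U\cap\ker A .$$
Let $\Pi$ be the orthogonal projection onto $\mathcal K$. Let $\mathcal G$ be the $\sigma$-field generated by $a$, $\xi$ and $g-\Pi g$. Then $Y$ is $\mathcal G$-measurable, so it suffices to bound $\mathbb E\|\mathbb E[x\mid\mathcal G]\|^2$. Given $\mathcal G$, the weights have the form required in Lemma 5, with $h=\Pi g$.

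*The features concentrate on few cells.* Put $b_R=A\tau_R\in\mathbb R^L$ and $\alpha=1/(200\log n)$. We apply Lemma 1 of Cohen et al. (2015), which holds for any vectors in $\mathbb R^L$ and any $\alpha>0$. It provides numbers $\rho_R\in[0,1]$, at most $L/\alpha$ of them different from 1, such that
$$\rho_R^2b_Rb_R^\top\preceq\alpha M\quad\text{for all }R,\qquad\text{where }M=\sum_R\rho_R^2b_Rb_R^\top .$$
Call $R$ *heavy* if $\rho_R\ne1$. The set of heavy cells is deterministic.

Next we use the matrix Chernoff bound (Tropp 2012, Theorem 1.1). Consider a sum of independent positive semidefinite matrices of order at most $L$ and norm at most $\alpha$, whose expectation has least eigenvalue $\lambda$. The least eigenvalue of the sum is below $\lambda/2$ with probability at most $Le^{-\lambda/(8\alpha)}$. We apply this on the range of $M$, after normalizing by $M^{-1/2}$, to the terms of $M$ that belong to active cells. Here $\lambda\ge1/2$, so with probability at least $1-n^{-10}$,
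$$\sum_{R\text{ active}}b_Rb_R^\top\succeq M/4. \tag{5}$$

Assume (5), and let $P$ project onto the orthogonal complement of $\mathcal K$ in $\mathcal U$. This complement consists of the vectors $z=\sum_{R\text{ active}}\langle b_R,y\rangle\tau_R$ with $y\in\mathbb R^L$. If $R$ is active and not heavy, then
$$\langle\tau_R,z\rangle^2=\langle b_R,y\rangle^2\le\alpha\,y^\top My\le4\alpha\|z\|^2 .$$
Hence $\|P\tau_R\|^2\le4\alpha$.

*Applying Lemma 5.* Each unit square of $V$ defines a *flip* $d=e_v-e_{v'}$, where $v$ and $v'$ are its lower right and upper left sites. A site belongs to at most two flips, so $\sum_d\langle z,d\rangle^2\le4\|z\|^2$ for all $z$. Let $\mathcal D$ consist of the flips for which neither site lies in a heavy cell and at least one lies in an active cell. If (5) fails, let $\mathcal D$ be empty.

For $d\in\mathcal D$, the projection $d_{\mathcal U}$ of $d$ onto $\mathcal U$ is a combination of at most two vectors $\tau_R$, and their cells are not heavy. The entries of each $\tau_R$ on its cell, and their pairwise differences, have absolute value at least $1/\sqrt{14}$. Therefore
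$$\|\Pi d\|^2=\|d_{\mathcal U}\|^2-\|Pd_{\mathcal U}\|^2\ge(1-8\alpha)\|d_{\mathcal U}\|^2\ge1/28 .$$
We apply Lemma 5 conditionally on $\mathcal G$ and take expectations. With (4), this gives
$$\mathbb E\sum_{d\in\mathcal D}\mathbb P(E_d\mid\mathcal G)^2\le C\sigma^{-2}n^{2/3}. \tag{6}$$

*From near ties to the whole path.* Call a site $v$ *covered* if $E_d$ occurs for some $d\in\mathcal D$ that has a site within distance $r$ of $v$. Write $x=x'+x''$, where $x'$ keeps the covered sites of the path. Each site is this close to $O(r^2)$ flips, and each flip to $O(r^2)$ sites. A union bound, the Cauchy–Schwarz inequality and (6) yield
$$\mathbb E\|\mathbb E[x'\mid\mathcal G]\|^2\le Cr^4\sigma^{-2}n^{2/3}\lesssim n^{2/3}.$$

Let $B$ be the set of sites $v$ such that $v$, $v+(1,-1)$ or $v-(1,-1)$ lies in a heavy cell. This set is deterministic, and $|B|\le9L/\alpha$. With probability $1-O(n^{-10})$, all of the following hold: $\tilde\omega=\omega$, inequality (5), the conclusion of Lemma 4, and $\xi_v=1$ whenever $\omega_v\ge3\eta$.

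On this event, each site of $\gamma$ is within $r$ steps of the middle site of a corner that has gap at most $\sigma$ and whose middle site lies in an active cell. The flip of this corner belongs to $\mathcal D$ unless the middle site is in $B$. Thus $\|x''\|^2\le(2r+1)|\gamma\cap B|$. By Jensen's inequality and Lemma 3,
$$\mathbb E\|\mathbb E[x''\mid\mathcal G]\|^2\le\mathbb E\|x''\|^2\lesssim L^{3/5}+\sqrt n .$$
The quantity $\mathbb E\|\mathbb E[x\mid\mathcal G]\|^2$ is at most twice the sum of the two bounds. This proves the theorem. ∎

## 4 Consequences for the FSP-EO

### 4.1 Selections That Attain the Bound

It suffices to select all edge features in a strip along the diagonal, beginning at the source.

**Theorem 2.** *In the model of Section 2.2, the following hold.*

1. *For $n\le L\le n^{5/3}$, some selection of at most $L$ edge features has $Q\gtrsim L^{3/5}$.*
2. *Some selection of at most $Cn^{5/3}\sqrt{\log n}$ edge features has $Q\ge\ell-o(1)$.*

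*Proof.* For the first claim, let $t$ be the largest even integer below $L^{3/5}/\log n$, and let $W=C\sqrt{\log n}\,t^{2/3}$. Let $J$ consist of the sites of level $3t$ with absolute offset at most $W$. Select the set $S$ of sites with level at most $3t$ and absolute offset at most $2W$. Then $|S|\le L$.

For a large enough constant in $W$, Lemma 2 shows that, with probability at least $1-n^{-10}$, the path $\gamma$ meets $J$ and all geodesics from the origin to $J$ stay in $S$. For each site of $J$, take the best path to it from the origin within $S$. Let $Z$ be the union of the first $t+1$ sites of these paths. If $|Z|>q(t+1)$, replace $Z$ by the empty set. Then $Z$ depends only on the selected features.

On the events of Lemma 2 and Fact B, these paths are geodesics and use at most $q$ sites of level $t$. As geodesics are unique, they have at most $q$ different initial parts. In this case $Z$ is not replaced, and it contains the first $t+1$ sites of $\gamma$. Hence
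$$\frac{t+1}2\le\mathbb E|\gamma\cap Z|=\mathbb E\langle\mu(Y),\mathbf 1_Z\rangle\le\sqrt{Q\cdot q(t+1)} ,$$
and so $Q\ge t/(4q)\gtrsim L^{3/5}$.

For the second claim, select all sites with absolute offset at most $C\sqrt{\log n}\,n^{2/3}$. By Lemma 2, the best path within this strip equals $\gamma$ with probability at least $1-n^{-10}$. Formula (1) gives $\ell-Q\le2\ell n^{-10}$. ∎

Suppose that $n^{10/9}\le L\le n^{5/3}$, and that the candidates form a finite list of affine features containing all edge features. By Lemma 1 and Theorems 1 and 2, the optimal FSP-EO value divided by $kN$ converges in probability to $2(\ell-Q^*)$, where
$$L^{3/5}\lesssim Q^*\lesssim L^{3/5}.$$

### 4.2 Data Sets of Any Size

With finitely many data points, an optimized selection could look better than its limit by fitting chance similarities. For polynomially many candidates, this does not lower the exponent $5/3$. Note that $D(S)\le2\ell kN$ for every selection.

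**Theorem 3.** *Fix $k\in\mathbb N$ and $\beta\ge2$, and let $n$ be large in terms of them. In the model of Section 2.2, let the candidates be the grid features of an admissible partition and at most $n^\beta$ further affine features, all fixed in advance. Let $N>k$ and $L\ge0$. With probability at least $1-1/n$, every nonempty selection $S$ that contains at most $L$ of the further features satisfies*
$$D(S)\ge(1-\varepsilon)\,2\ell kN,\qquad\text{where }\ \varepsilon\lesssim\Big(\frac{L}{n^{5/3}}\Big)^{3/10}+n^{-1/12}.$$

*Proof.* We must bound the average of $\langle x^i,x^j\rangle/\ell$ over the $kN$ neighbor pairs. We distinguish two cases.

*Case $N\le n^{2\beta+10}$.* We show that no two historic paths are similar. Fix a feasible path $\pi$, and let $\omega'$ arise from $\omega$ by multiplying the weights on $\pi$ by $1+n^{-1/2}$. The density of the law of $\omega'$ with respect to that of $\omega$ has second moment $(1-1/n)^{-\ell}\le C$. By (2) and the Cauchy–Schwarz inequality, both $F(\omega)$ and $F(\omega')$ lie within $n^{1/3}\log^2n$ of $4n$, except with probability $Ce^{-c\log^2n}$. In that case,
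$$\sum_{v\in\gamma\cap\pi}\omega_v\le\sqrt n\,\big(F(\omega')-F(\omega)\big)\le2n^{5/6}\log^2n .$$
By the Chernoff bound, at most $2\ell n^{-1/12}$ sites of $\pi$ have weight below $n^{-1/12}$, except with probability $\exp(-cn^{11/12})$. Together, these bounds give $|\gamma\cap\pi|\lesssim n^{11/12}$. Since historic paths are independent, a union bound over all pairs finishes this case.

*Case $N>n^{2\beta+10}$.* Fix $S$ and condition on the selected features $Y^1,\dots,Y^N$. The neighborhoods are then fixed, and the paths are independent with means $\mu(Y^i)$. Let $\deg_i$ count the neighborhoods that contain $i$, and let $H=\{i:\deg_i>\sqrt N\}$. Then $|H|\le k\sqrt N\le N/n$. Condition also on the paths $x^i$ with $i\in H$, and set
$$Z=\sum_{i\notin H}\ \sum_{j\in\mathcal N_k(i,S)}\langle x^i,x^j\rangle/\ell .$$
The conditional mean of $Z$ is at most $k\sum_i\|\mu(Y^i)\|/\sqrt\ell$. Changing a path $x^i$ with $i\notin H$ changes $Z$ by at most $k+\deg_i$, and
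$$\sum_{i\notin H}(k+\deg_i)^2\le(k+\sqrt N)\,2kN\le4k^2N^{3/2}.$$
By McDiarmid's inequality, $Z$ exceeds its conditional mean by $kN/n$ with probability at most $\exp(-\sqrt N/(2n^2))$.

Unconditionally, the variables $\|\mu(Y^i)\|/\sqrt\ell$ are independent, lie in $[0,1]$, and have mean at most $\sqrt{Q(Y)/\ell}$. By Hoeffding's inequality, their average exceeds this value by $1/n$ with probability at most $\exp(-2N/n^2)$.

Outside these two events, the average over all neighbor pairs is at most $\sqrt{Q(Y)/\ell}+3/n$. Theorem 1 bounds this as claimed. Since $\sqrt N/n^2>n^{\beta+3}$, we can take a union bound over the at most $2^{n^\beta+(n+1)^2}$ selections. ∎

## 5 Conclusions and Outlook

On the directed grid with independent exponential weights, explaining a constant fraction of a shortest path takes $n^{5/3+o(1)}$ affine features. This is polynomially more than the number of junctions on the path. Better regions, negative coefficients and exact solution of the FSP-EO do not change the exponent. The result is consistent with the experiments of Aigner et al. (2025), since real traffic costs need not be independent. It shows that sparse explanations do not follow from the structure of the shortest path problem alone.

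Our bounds concern the solution distance, which is the objective of the FSP-EO. They do not concern the relative path length reported in those experiments. Indeed, by Fact A, joining the geodesics of consecutive $b\times b$ squares along the diagonal uses $O(bn)$ weights and achieves a fraction $1-O(b^{-2/3})$ of the expected optimal weight. Finding a nearly optimal path thus takes far fewer features than resembling the optimal one. The restriction to affine features also matters, because a nonlinear feature can encode the optimal path itself.

Several questions remain open. Our estimates are asymptotic, and the logarithmic factors are large. For $L$ below $n^{10/9}$, the term $n^{2/3}$ dominates Theorem 1, and we do not know the true order of the explained overlap. Finally, it would be valuable to treat other weight distributions and undirected networks, and to find out how much correlation between costs is needed before a few features suffice.
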